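\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem{Remark}[theorem]{Remark}

\newcommand\R{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\M{\mathcal M}
\newcommand\En{\mathcal E}
\newcommand\Lop{\mathcal L}
\newcommand\eps{\varepsilon}
\newcommand\ph{\varphi}
\newcommand\dd{\,\mathrm d}
\newcommand\loc{\mathrm{loc}}
\newcommand\one{\mathbf 1}
\newcommand\norm[1]{\lVert#1\rVert}
\DeclareMathOperator\Div{div}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\osc{osc}

\begin{document}

\title{Existence, interior regularity and quasi-static limit of a space-time
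phase-field fracture complementarity model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work develops a solution theory for the minimization of the time-integrated
phase-field fracture energy under the exact irreversibility constraint. We consider
linear elasticity with positive residual stiffness on Lipschitz domains in two and three
dimensions, with a $C^{1,1}$ initial phase-field. Minimizers exist in the energy space.
For tractions of bounded variation in time and of any size, every KKT point solves the
complementarity system pointwise in the interior. Its phase-field has bounded variation
with values in $H^1_\loc\cap L^\infty_\loc$ and lies in $C^{1,1}_\loc$ at almost every time,
with exponentially integrable norm. The main tool is an estimate for a continuum of
ordered membranes. For $N$ membranes it gives a $C^{1,1}$ bound of order $\log N$, and a bound
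independent of $N$ if the forces are H\"older continuous in the rescaled index.
For an initially intact, Gr\"oger regular planar body we exhibit an open set of loads for which
no KKT point lies in $H^1(I,H^2)$, the space in which the problem was originally posed.
Finally, the control problem with complementarity is solvable if the variation of the
control is penalized, and for $C^1$ loads and stable initial data, minimizers of a discounted
energy subconverge to a quasi-static evolution.
\textbf{AMS:} 49J40, 49N60, 35R35, 74R10
\end{abstract}

\section{Introduction}
The variational theory of brittle fracture \cite{FM} and its phase-field approximation
\cite{BFM} are standard tools for predicting crack growth. Quasi-static evolutions for
phase-field and damage models were constructed in \cite{Gia,TM,KRZ}. Optimal control
with fracture as the forward problem is more recent. It was studied with penalized
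irreversibility in discrete time \cite{NWW} and in a space-time setting \cite{KSW}.

Khimin, Lankeit, Steinbach and Wick \cite{KLSW} removed the penalization. They minimize
the time integral of the energy over phase-fields with $\dot\ph\le0$, derive the
Karush--Kuhn--Tucker (KKT) system in two dimensions, and use it, without its complementarity
condition, as the constraint of a control problem. They identify the choice of function
spaces as the central difficulty and work with $\ph\in H^1(I,H^2(\Omega))$. The energy does
not control this norm. It therefore remained open whether solutions exist, how regular they
are, and how they relate to quasi-static fracture.

Our aim is to answer these three questions. The starting point is to read $\dot\ph\le0$ as a
non-penetration condition for a continuum of membranes $\ph(t,\cdot)$, labelled by time.
The problem with $N$ membranes goes back to \cite{CV}, and Lewy--Stampacchia inequalities for it
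are given in \cite{ARS}. Savin and Yu \cite{SY} proved the optimal $C^{1,1}$ regularity, and
Wang and Zhou \cite{WZ} treated prescribed mean curvature functionals. The estimate of \cite{SY}
depends on $N$, which here is the number of time steps, so it does not pass to continuous time.

Concerning the coupling to the displacement, critical points of the static scalar
Ambrosio--Tortorelli functional are smooth \cite{BMR}. That proof starts from the theorem of
De Giorgi and Nash, which is not available for elasticity. We replace it by a gradient bound in the
spirit of the Dini theory of \cite{Li,DK}. The required summability comes from telescoping the weak
Harnack inequality, an idea of Caffarelli \cite{Caf}. Bounds on the length of trajectories are known
for viscous damage evolutions \cite{KRZ}, where they are derived from time stepping. No such scheme
underlies a general space-time KKT point, and we use averaging in time instead.

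The results are as follows. They concern Lipschitz domains in dimension two or three, fixed
positive regularization parameters, and a $C^{1,1}$ initial phase-field.
\begin{itemize}
\item Minimizers exist in the energy space, where jumps in time are allowed
(Proposition~\ref{prop:exist}). For loads bounded in time, every KKT point is a strong solution in the
interior, with a locally bounded multiplier (Theorem~\ref{thm:strong}).
\item For loads of bounded variation, the phase-field of every KKT point has finite length in
$H^1_\loc\cap L^\infty_\loc$, and its interior $C^{1,1}$ norm is exponentially integrable in time
(Theorem~\ref{thm:main}). This is the main result. It needs no smallness, convexity or minimality.
The underlying Theorem~\ref{thm:membrane} holds in every dimension $d\ge2$ and bounds the constant of
\cite{SY} by $C\log N$.
\item On Gr\"oger regular planar domains with intact initial state, there is an open set of loads,
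including small ones that are smooth in time, for which the problem of \cite{KLSW} has neither a local
minimizer nor a KKT point (Theorem~\ref{thm:no}). Thus the space has to be enlarged.
\item The control problem with the complementarity condition has a solution if the variation of the control is
penalized (Proposition~\ref{prop:control}). For $C^1$ loads and stable initial data, minimizers of the energy
weighted by $e^{-t/\delta}$ subconverge to a quasi-static evolution as $\delta\to0$
(Theorem~\ref{thm:limit}). Such weights were introduced for rate-independent systems by Mielke and Ortiz \cite{MO}.
\end{itemize}

The paper is organized as follows. Section~2 contains the notation and the theory of ordered membranes.
Section~3 states the fracture problem and derives its pointwise KKT system. The main result is proved in
Section~4, and nonexistence in $H^1(I,H^2)$ in Section~5. Section~6 treats optimal control and the
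quasi-static limit, and Section~7 concludes.

\section{Theory for ordered families of membranes}
In this section we study a convex problem with a given force, in any dimension $d\ge2$.

\subsection{Notation}
Let $I=(0,T)$. We write $(w)_S$ for the mean of $w$ over a set $S$ in space or in time. A bounded function
that is monotone in $t$ is identified with its representative that is right-continuous with values in $L^1$.
This representative is continuous outside a countable set. We use four standard facts about the Laplacian,
in which all balls have the same centre $x$.
\begin{itemize}
\item[(E1)] If $w\ge0$ and $|\Delta w|\le K$ in $B_{2r}$, then $w(x)\le C_1(\inf_{B_r}w+Kr^2)$ and
$|(D^2w)_{B_r}|\le C(r^{-2}w(x)+K)$.
\item[(E2)] If $w\in H^2(B_{2r})$ and $|\Delta w-c|\le K$ for a constant $c$, then
$|(D^2w)_{B_r}-(D^2w)_{B_{2r}}|\le CK$.
\item[(E3)] If $d\le3$ and $w\in H^1(B_{2r})$ is nonnegative and superharmonic, then
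$(w^2)_{B_r}^{1/2}\le C\inf_{B_{r/2}}w$.
\item[(E4)] If $d\le3$, $w\in H^1(U)$, $\Delta w\ge-G$ and $U'\Subset U$, then
$\sup_{U'}w\le C(U',U)(\norm w_{L^2(U)}+\norm G_{L^2(U)})$.
\end{itemize}
The constants in (E1)--(E3) depend only on $d$. Fact (E1) is Harnack's inequality combined with the interior
$H^2$ estimate. For (E2), subtract a quadratic polynomial and a Newtonian potential and use the mean value
property. For (E3) and (E4) see \cite[Theorems 8.18 and 8.17]{GT}.

\subsection{Multiplier and complementarity}
Let $B$ be a ball, $v_0\in C^{1,1}(\overline B)$ and $f\in L^1(I\times B)$. We call
$v\in L^2(I,H^1(B))\cap L^\infty(I\times B)$ \emph{ordered} if it is nonincreasing in $t$ and $v\le v_0$.

\begin{definition}
An ordered function $v$ is a \emph{membrane family} with force $f$ and obstacle $v_0$ if
\begin{equation}\label{eq:VI0}
\int_I\int_B\nabla v\cdot\nabla(\psi-v)+f(\psi-v)\dd x\dd t\ge0
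\end{equation}
for all ordered $\psi$ with $\psi-v\in L^2(I,H^1_0(B))$.
\end{definition}

We first prove inequalities of Lewy--Stampacchia type.

\begin{lemma}\label{lem:LS}
Let $v$ be a membrane family and $K\ge0$. If $f\ge-K$, then $\Delta v(t)\ge-K$ for all $t$.
If $f\le K$ and $\Delta v_0\le K$, then $\Delta v(t)\le K$ for all $t$.
\end{lemma}
\begin{proof}
For the second claim let $\psi(t)=v(t)+w(t)$ minimize $\int_B\frac12|\nabla\psi|^2+K\psi$ over
$0\le w(t)\in H^1_0(B)$. The map $v(t)\mapsto\psi(t)$ is Lipschitz in $H^1$. It preserves order by the
comparison principle for the obstacle problem, and it fixes $v_0$. Hence $\psi$ is ordered. Minimality gives
$\Delta\psi\le K$ and $\int_B\nabla\psi\cdot\nabla w+Kw=0$. Subtracting \eqref{eq:VI0}, we find
\[
\int_I\int_B|\nabla w|^2\le\int_I\int_B(f-K)w\le0,
\]
so $v=\psi$. For the first claim minimize $\int_B\frac12|\nabla\psi|^2-K\psi$ over $w(t)\le0$.
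Truncation shows $\psi\ge-\norm v_{L^\infty}$, so $\psi$ is ordered, and the same argument applies.
The bounds extend from almost every $t$ to every $t$ by right-continuity.
\end{proof}

Now let $f$ be bounded. Then $\Delta v$ is bounded, and the functions $v(t)$ are uniformly bounded in
$H^2_\loc\cap C^1_\loc$. For $x\in B$ let $\mu_x$ be the measure on $[0,T)$ with
$\mu_x([0,t])=v_0(x)-v(t,x)$, and set
\begin{equation}\label{eq:l}
Z_x=\supp\mu_x\cup\{T\},\qquad l(t,x)=\int_t^T(\Delta v-f)(s,x)\dd s .
\end{equation}
The set $Z_x$ is closed. The next lemma is the analogue of the averaging rule of isotonic regression \cite{BBBB}.

\begin{lemma}\label{lem:mult}
For almost every $x$ we have $l(\cdot,x)\ge0$ on $[0,T]$ and $l(\cdot,x)=0$ on $Z_x$. Moreover, if $a<b$
belong to $Z_x$, then
\begin{equation}\label{eq:range}
\inf_{(a,b)}f(\cdot,x)\le\Delta v(s,x)\le\sup_{(a,b)}f(\cdot,x)\quad\text{for a.e.\ }s\in(a,b).
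\end{equation}
\end{lemma}
\begin{proof}
Let $\eta\in C_c^\infty(B)$ with $0\le\eta\le1$. The choice $\psi=v-\one_{(t,T)}\eta$ in \eqref{eq:VI0} gives
$\int_Bl(t)\eta\ge0$, so $l\ge0$. The choice $\psi=v+\eta(v_0-v)$ and Fubini's theorem give
\[
0\ge\int_B\eta\int_I(\Delta v-f)(v_0-v)\dd t\dd x=\int_B\eta\int l(\cdot,x)\dd\mu_x\dd x .
\]
Since $l(\cdot,x)$ is continuous, it vanishes on $Z_x$. In particular $\Delta v=f$ at almost every $s\in Z_x$.

For fixed $s,s'$ we have $\Delta v(s)=\Delta v(s')$ almost everywhere on $\{v(s)=v(s')\}$. By Fubini's theorem,
for almost every $x$ the function $\Delta v(\cdot,x)$ is therefore essentially constant on each component of
$(a,b)\setminus Z_x$. As $l$ vanishes at both ends of the component, this constant is the mean of $f(\cdot,x)$ over it.
\end{proof}

\subsection{Second derivatives}
The mean of a group of membranes that touches no other membrane solves a Poisson equation. In a continuum such
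groups need not exist. We construct groups that are almost isolated at each spatial scale and show that the
errors are summable.

\begin{theorem}\label{thm:membrane}
Let $0<\alpha\le1$ and let $v$ be a membrane family in $B_1$ such that $\norm v_{L^\infty}$,
$\norm{v_0}_{C^{1,1}}$ and $\sup_s\norm{f(s)}_{C^{0,\alpha}}$ are at most $1$. Let $t\in I$ be a continuity
point of $s\mapsto v(s)$, and assume
\[
\norm{f(s)-f(t)}_{L^\infty(B_1)}\le\omega(|s-t|)\quad\text{for all }s\ne t,
\]
where $\omega$ is positive and nondecreasing on $(0,T]$ and $\omega(h)/h$ is nonincreasing. Then
\[
\norm{D^2v(t)}_{L^\infty(B_{1/2})}\le C(d,\alpha)\Bigl(1+\int_0^T\frac{\omega(h)}h\dd h\Bigr).
\]
\end{theorem}
\begin{proof}
We may assume $\omega\le2$. With $K=d$ we have $|\Delta v_0|\le K$ and, by Lemma~\ref{lem:LS}, $|\Delta v|\le K$.
Fix $x_0\in B_{1/2}$ and write $r_k=2^{-k}$, $B^k=B_{r_k}(x_0)$ and $P_kw=(D^2w)_{B^k}$. By Lebesgue's theorem
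it suffices to bound $P_kv(t)$ for large $k$.

\emph{Step 1: the obstacle.} If $v(t,x_0)=v_0(x_0)$, then (E1) applied to $v_0-v(t)$ gives the claim.
Otherwise let $m\ge2$ be the least integer with
\begin{equation}\label{eq:m}
v_0(x_0)-v(t,x_0)>3C_1Kr_m^2 .
\end{equation}
By minimality of $m$ the left side is at most $Cr_m^2$. Thus (E1) gives $|P_{m+1}v(t)|\le C$.

\emph{Step 2: nested groups.} Let $D(s)=|v(s,x_0)-v(t,x_0)|$. We define intervals $J_k=(a_k,b_k)$ of length
$\ell_k$ and write $\omega_k=\omega(\ell_k)$ for $k\ge m-1$. Start with $J_{m-1}=I$ and $\omega_{m-2}=K$, and for
$k\ge m$ set
\[
h_k=C_1\omega_{k-2}r_k^2,\qquad J_k=\text{the interior of }\{s\in I: D(s)\le h_k\}.
\]
By induction $h_{k+1}\le h_k/4$ and $t\in J_{k+1}\subset J_k$. We claim that for $k\ge m$
\begin{equation}\label{eq:isol}
Z_x\cap[a_{k-1},a_k]\ne\emptyset\quad\text{and}\quad Z_x\cap[b_k,b_{k-1}]\ne\emptyset
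\qquad\text{for all }x\in B^k .
\end{equation}
Note that \eqref{eq:isol}, \eqref{eq:range} and right-continuity imply
\begin{equation}\label{eq:lap}
|\Delta v(s)-f(t)|\le\omega_{k-1}\quad\text{a.e.\ in }B^k,\text{ for every }s\in J_k .
\end{equation}

Let $k=m$. The second intersection in \eqref{eq:isol} contains $T$. If the first were empty, then
$v(s,x)=v_0(x)$ for some $s\in J_m$. By (E1) we would get $v_0(x_0)-v(s,x_0)\le2C_1Kr_m^2$. Together with
$D(s)\le h_m$ this contradicts \eqref{eq:m}.

Assume \eqref{eq:isol} up to the index $k$, let $x\in B^{k+1}$, and suppose that $Z_x$ misses $[a_k,a_{k+1}]$.
Then \eqref{eq:isol} forces $a_{k-1}<a_k$. Since $Z_x$ is closed, there are $s\in(a_{k-1},a_k)$ and
$s'\in J_{k+1}$ such that $w=v(s)-v(s')\ge0$ vanishes at $x$. Both times lie in $J_{k-1}$. Hence
$|\Delta w|\le2\omega_{k-2}$ in $B^k$, by \eqref{eq:lap} if $k>m$ and by $|\Delta v|\le K$ if $k=m$.
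Now (E1) gives $w(x_0)\le h_k/2$, whereas
\[
w(x_0)\ge D(s)-D(s')>h_k-h_{k+1}\ge\tfrac34h_k .
\]
The same argument applies to $[b_{k+1},b_k]$. This proves \eqref{eq:isol}.

\emph{Step 3: the mean of a group.} Let $\bar v_k=(v)_{J_k}$ and $\bar f_k=(f)_{J_k}$. For almost every
$x\in B^k$ choose $a,b\in Z_x$ with $J_k\subset(a,b)\subset J_{k-1}$. By Lemma~\ref{lem:mult}, the function
$(\Delta v-f)(\cdot,x)$ has integral zero over $(a,b)$ and modulus at most $2\omega_{k-1}$ there. Its integral
over $J_k$ thus has modulus at most $2\omega_{k-1}\min\{\ell_k,\ell_{k-1}-\ell_k\}$. Consequently
\begin{equation}\label{eq:mean}
|\Delta\bar v_k-\bar f_k(x_0)|\le r_k^\alpha+4\omega_{k-1}\Bigl(1-\frac{\ell_k}{\ell_{k-1}}\Bigr)
\quad\text{in }B^k .
\end{equation}
For $s\in J_k$ the function $v(s)-v(t)$ has a sign. So (E1) and \eqref{eq:lap} give
\begin{equation}\label{eq:close}
|P_{k+1}(v(s)-v(t))|\le C\omega_{k-2}\quad\text{for }s\in J_k .
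\end{equation}
Set $X_k=P_{k+1}\bar v_k$. Then
\[
X_{k+1}-X_k=(P_{k+2}-P_{k+1})\bar v_{k+1}
+\frac1{\ell_k}\int_{J_k\setminus J_{k+1}}P_{k+1}\bigl(\bar v_{k+1}-v(s)\bigr)\dd s .
\]
We estimate the first term by (E2) and \eqref{eq:mean}, and the second by \eqref{eq:close}. This yields
\[
|X_{k+1}-X_k|\le Cr_k^\alpha+C\omega_{k-2}(1-\ell_{k+1}/\ell_k).
\]
For $k>m$ the monotonicity of $\omega(h)/h$ implies
\[
\omega_{k-2}\Bigl(1-\frac{\ell_{k+1}}{\ell_k}\Bigr)
\le\frac{\omega(\ell_{k-2})}{\ell_{k-2}}(\ell_{k-2}-\ell_{k+1})
\le\int_{\ell_{k+1}}^{\ell_{k-2}}\frac{\omega(h)}h\dd h .
\]
These intervals overlap at most three times. Finally $|X_k-P_{k+1}v(t)|\le C$ by \eqref{eq:close}, and so
$|X_m|\le C$ by Step~1. Summation over $k$ completes the proof.
\end{proof}

\begin{corollary}
Let $N\ge2$ and let $v_1\ge\dots\ge v_N$ minimize $\sum_j\int_{B_1}\frac12|\nabla v_j|^2+f_jv_j$ among ordered
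$N$-tuples with the same boundary values. If $|v_j|\le1$ and $\norm{f_j}_{C^{0,\alpha}}\le1$, then
\[
\max_j\norm{D^2v_j}_{L^\infty(B_{1/2})}\le C(d,\alpha)\log N .
\]
If also $\norm{f_i-f_j}_{L^\infty}\le(|i-j|/N)^\beta$ with $0<\beta\le1$, the bound is $C(d,\alpha)/\beta$,
independently of $N$.
\end{corollary}
\begin{proof}
Divide $(0,1)$ into $N$ equal cells and form the step functions $v$ and $f$. Averaging $\psi$ over the cells
shows that $v$ is a membrane family with $v_0=1$. Apply Theorem~\ref{thm:membrane} at the midpoints, with
$\omega(h)=2\min\{1,2Nh\}$ and $\omega(h)=(2h)^\beta$, respectively.
\end{proof}

\section{Phase-field fracture in the energy space}
We now state the fracture problem, prove existence, and show that its KKT system holds pointwise.

\subsection{Problem statement}
From now on $d\in\{2,3\}$ and $\Omega\subset\R^d$ is a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\Omega$
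be closed with positive surface measure, and let $\Gamma_N\subset\partial\Omega\setminus\Gamma_D$ be nonempty and
relatively open. Set $V_u=\{u\in H^1(\Omega;\R^d):u|_{\Gamma_D}=0\}$ and $Q=L^2(\Gamma_N;\R^d)$, which embeds
compactly into $V_u^*$. Let $e(u)$ be the symmetric gradient and $\CC$ a constant elasticity tensor, symmetric and
positive definite on symmetric matrices. We fix $\eps,G_c>0$, $\kappa\in(0,1)$ and
$\ph_0\in C^{1,1}(\overline\Omega)$ with $0\le\ph_0\le1$. With $g(\ph)=(1-\kappa)\ph^2+\kappa$, the energy is
\[
E(q,u,\ph)=\int_\Omega\frac12g(\ph)\,\CC e(u):e(u)+\frac{G_c}{2\eps}(1-\ph)^2
+\frac{G_c\eps}2|\nabla\ph|^2\dd x-(q,u)_Q .
\]
Constants may depend on these fixed data. In Sections 3 and 4 they do not depend on $T$.

\begin{Problem}\label{prob}
Given $q\in L^2(I,Q)$, minimize $\int_IE(q(t),u(t),\ph(t))\dd t$ over $u\in L^2(I,V_u)$ and
\[
\ph\in\M=\{\ph\in L^2(I,H^1(\Omega))\cap L^\infty(I\times\Omega):
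\ \ph\text{ is nonincreasing in }t,\ \ph\le\ph_0\}.
\]
\end{Problem}

\begin{definition}
A pair $(u,\ph)\in L^2(I,V_u)\times\M$ is a \emph{KKT point} if
\begin{align}
\int_\Omega g(\ph(t))\,\CC e(u(t)):e(w)\dd x&=(q(t),w)_Q
&&\text{for all }w\in V_u\text{ and a.e.\ }t,\label{eq:elast}\\
\int_I\int_\Omega\nabla\ph\cdot\nabla(\psi-\ph)+F(\psi-\ph)\dd x\dd t&\ge0
&&\text{for all }\psi\in\M,\label{eq:VI}
\end{align}
where $F=\ph H-\eps^{-2}(1-\ph)$ and $H=\frac{1-\kappa}{G_c\eps}\,\CC e(u):e(u)$.
\end{definition}

On every ball in $\Omega$, the phase-field of a KKT point is a membrane family with force $F$ and obstacle $\ph_0$.
By Korn's inequality, \eqref{eq:elast} implies $\norm{u(t)}_{V_u}\le C\norm{q(t)}_Q$. Two solutions of the
elasticity equation with phase-fields in $[0,1]$ satisfy
\begin{equation}\label{eq:cont}
\norm{u-\tilde u}_{V_u}\le C\norm{q-\tilde q}_{V_u^*}+C\norm{(\ph-\tilde\ph)\,e(\tilde u)}_{L^2(\Omega)} .
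\end{equation}
The problem of \cite{KLSW} is Problem~\ref{prob} with $d=2$ and with $\M$ replaced by its subset
\[
\M_0=\{\ph\in H^1(I,H^2(\Omega)):\ \ph(0)=\ph_0,\ \dot\ph\le0\}.
\]

\begin{proposition}\label{prop:exist}
Problem~\ref{prob} has a minimizer, and the minimum equals the infimum over $\M_0$. Every minimizer is a KKT
point, and so is every local minimizer or KKT point in the sense of \cite{KLSW}. All KKT points satisfy
$0\le\ph\le1$.
\end{proposition}
\begin{proof}
Replacing $\ph$ by $\ph^+$ does not increase the energy. So we may take a minimizing sequence with
$0\le\ph_n\le1$ that converges weakly in $L^2(I,V_u\times H^1)$. By monotonicity $\ph_n$ is bounded in
$BV(I\times\Omega)$, and a subsequence converges almost everywhere. Then
$g(\ph_n)^{1/2}e(u_n)\rightharpoonup g(\ph)^{1/2}e(u)$, and the limit is a minimizer. It is a KKT point because
$\M$ is convex.

Given $\psi\in\M$, extend $\ph_0-\psi$ by zero to $t<0$ and average it over $(t-h,t)$. Then extend it across
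$\partial\Omega$ by local reflections and a partition of unity, and mollify in space. These operations preserve
order. Hence $\psi$ is the limit in $L^2(I,H^1)$ of a uniformly bounded sequence in $\M_0$. By dominated
convergence the two infima agree, and it suffices to require \eqref{eq:VI} for $\psi\in\M_0$. Local minimizers
and KKT points of \cite{KLSW} satisfy \eqref{eq:elast} and this inequality.

Finally, $\psi=\ph^+$ in \eqref{eq:VI} gives $\int_I\int_\Omega F\ph^-\ge0$. Since $F<0$ where $\ph<0$, we get $\ph^-=0$.
\end{proof}

\subsection{Strain bound and pointwise KKT system}
A priori $F$ is only integrable. However, $F\ge-\eps^{-2}$, so Lemma~\ref{lem:LS} bounds $\Delta\ph(t)$ from
below. This one-sided information already controls the strain.

\begin{proposition}\label{prop:strain}
Let $\ph\in H^1(\Omega)$ satisfy $0\le\ph\le1$ and $\Delta\ph\ge-K$, where $K\ge0$. Let $u\in H^1(\Omega;\R^d)$ solve
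$\Div(g(\ph)\CC e(u))=0$. Then for every $\Omega'\Subset\Omega$
\[
\norm{e(u)}_{L^\infty(\Omega')}\le C(\Omega',K)\,\norm{e(u)}_{L^2(\Omega)} .
\]
\end{proposition}
\begin{proof}
For a ball $B\subset\Omega$ write $[w]_B=(|w-(w)_B|^2)_B^{1/2}$, and let $\gamma=g(\ph)\in[\kappa,1]$.
We first show that there is $\theta\in(0,\frac12]$ such that, with $A=(e(u))_B$,
\begin{equation}\label{eq:excess}
[e(u)]_{\theta B}\le\tfrac12[e(u)]_B+C[\gamma]_B\bigl(|A|+[e(u)]_B\bigr).
\end{equation}
By scaling let $B=B_1$. By Korn's inequality and interior estimates we can fix $\theta$ such that
$[e(v)]_{\theta B}\le\frac14(|e(v)|^2)_B^{1/2}$ whenever $\Div\CC e(v)=0$ in $B$. Then there is $\tau>0$ such that
\begin{equation}\label{eq:compact}
[\gamma]_B\le\tau\ \text{ and }\ \Div(\gamma\CC e(v))=0\quad\Longrightarrow\quad
[e(v)]_{\theta B}\le\tfrac12(|e(v)|^2)_B^{1/2}.
\end{equation}
Otherwise there are counterexamples with $(|e(v_n)|^2)_B=1$ and with $\gamma_n$ tending to a constant almost
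everywhere. After subtracting rigid motions, a subsequence of $v_n$ converges weakly in $H^1$ to a solution $v$ of
$\Div\CC e(v)=0$. Testing with $\eta^2(v_n-v)$ for a cut-off function $\eta$ shows strong convergence in
$H^1(B_{1/2})$, which contradicts the choice of $\theta$.

If $[\gamma]_B\le\tau$, let $w\in H^1_0(B)$ solve $\Div(\gamma\CC e(w))=-\Div((\gamma-(\gamma)_B)\CC A)$.
Then $\norm{e(w)}_{L^2}\le C[\gamma]_B|A|$, and \eqref{eq:compact} for $v=u-Ax-w$ gives \eqref{eq:excess}.
If $[\gamma]_B>\tau$, then \eqref{eq:excess} follows from $[e(u)]_{\theta B}\le\theta^{-d/2}[e(u)]_B$.

Now let $x_0\in\Omega'$, let $r_k=\theta^k\operatorname{dist}(\Omega',\partial\Omega)$ and $B^k=B_{r_k}(x_0)$, and set
\[
Y_k=|(e(u))_{B^k}|+2\theta^{-d/2}[e(u)]_{B^k} .
\]
Consecutive means of $e(u)$ differ by at most $\theta^{-d/2}[e(u)]_{B^k}$. Therefore \eqref{eq:excess} gives
$Y_{k+1}\le(1+C[\gamma]_{B^k})Y_k$. The function $\tilde\ph=\ph+K|x-x_0|^2$ is subharmonic. Let $M_k$ be its
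essential supremum on $B^k$. Applying (E3) to $M_{k-1}-\tilde\ph$, we obtain for $k\ge1$
\[
[\gamma]_{B^k}\le2[\ph]_{B^k}\le C(M_{k-1}-M_{k+1})+2Kr_k^2 .
\]
The sum over $k$ telescopes and is at most $C(1+K)$. Hence $Y_k\le CY_0$ for all $k$, which proves the claim at
every Lebesgue point $x_0$.
\end{proof}

\begin{theorem}\label{thm:strong}
Let $\norm q_{L^\infty(I,Q)}\le\Lambda$, $\Omega'\Subset\Omega$ and $0<\alpha<1$. Every KKT point satisfies
\begin{equation}\label{eq:strong}
\norm{\Delta\ph(t)}_{L^\infty(\Omega')}+\norm{\ph(t)}_{C^{1,\alpha}(\Omega')}
+\norm{u(t)}_{C^{2,\alpha}(\Omega')}\le C(\Omega',\Lambda,\alpha)\quad\text{for a.e.\ }t .
\end{equation}
The multiplier $l(t)=\int_t^T(\Delta\ph-F)\dd s$ is Lipschitz continuous with values in $L^\infty(\Omega')$.
For almost every $x\in\Omega$ the function $l(\cdot,x)$ is nonnegative and vanishes on the support of the measure
$\partial_t\ph(\cdot,x)$, where $\ph=\ph_0$ for $t<0$.
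\end{theorem}
\begin{proof}
Lemma~\ref{lem:LS} gives $\Delta\ph(t)\ge-\eps^{-2}$. By Proposition~\ref{prop:strain}, $F$ is bounded on
$I\times B$ for each ball $B\Subset\Omega$. The second part of Lemma~\ref{lem:LS} now bounds $\Delta\ph$ from above.
The $C^{1,\alpha}$ bound for $\ph(t)$ follows, and the Schauder estimates for elliptic systems
\cite[Chapter 5]{GM} give the bound for $u(t)$. Lemma~\ref{lem:mult} yields the statements on $l$.
\end{proof}

In the interior, $G_c\eps\,l$ is the multiplier $l_2$ of \cite{KLSW}.

\section{Further regularity}
Here we assume that $q$ has bounded variation and is right-continuous, and we write
$\norm q_{BV}=\sup_t\norm{q(t)}_Q+\Var(q;Q)$. Let $(u,\ph)$ be a KKT point. We define $u(t)$ by \eqref{eq:elast}
for every $t\in I$. By \eqref{eq:cont}, $u$ is right-continuous in $V_u$, and \eqref{eq:strong} holds for every $t$.

\subsection{Variation in time}
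Damage near the boundary, where we have no regularity, influences the displacement everywhere. The next lemma
controls this influence using only irreversibility.

\begin{lemma}\label{lem:weakBV}
We have $\Var(u;H^{-1}(\Omega))\le C\norm q_{BV}$.
\end{lemma}
\begin{proof}
Let $t_0<\dots<t_n$ and $q_i=q(t_i)$. Let $S_i\colon V_u^*\to V_u$ be the solution operator of the elasticity
equation with coefficient $g(\ph(t_i))$. Then
\[
\langle\xi,S_i\xi\rangle=\max_{w\in V_u}\Bigl(2\langle\xi,w\rangle-\int_\Omega g(\ph(t_i))\,\CC e(w):e(w)\dd x\Bigr)
\]
is nondecreasing in $i$. So the symmetric forms $b_i(\xi,\zeta)=\langle\xi,(S_i-S_{i-1})\zeta\rangle$ are
nonnegative, and $\sum_ib_i(\xi,\xi)\le C\norm\xi_{V_u^*}^2$. Write $q_i=\sum_{j\le i}\xi_j$ with $\xi_0=q_0$ and
$\xi_j=q_j-q_{j-1}$. Minkowski's inequality gives
\[
\Bigl(\sum_ib_i(q_i,q_i)\Bigr)^{1/2}\le\sum_j\Bigl(\sum_ib_i(\xi_j,\xi_j)\Bigr)^{1/2}\le C\norm q_{BV} .
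\]
The embeddings $H^1_0\to L^2$ and $L^2\to V_u^*$ have singular values $O(k^{-1/d})$. As $d\le3$, their composition
is a Hilbert--Schmidt operator. For an orthonormal basis $(\zeta_k)$ of $H^1_0(\Omega;\R^d)$ we thus have
$\sum_{i,k}b_i(\zeta_k,\zeta_k)\le C$. Moreover
\[
\norm{(S_i-S_{i-1})q_i}_{H^{-1}}^2=\sum_kb_i(\zeta_k,q_i)^2\le b_i(q_i,q_i)\sum_kb_i(\zeta_k,\zeta_k).
\]
The Cauchy--Schwarz inequality yields $\sum_i\norm{(S_i-S_{i-1})q_i}_{H^{-1}}\le C\norm q_{BV}$. It remains to note
that $u(t_i)-u(t_{i-1})=(S_i-S_{i-1})q_i+S_{i-1}\xi_i$.
\end{proof}

Consequently the function
\[
\nu(t)=\Var\bigl(u|_{(0,t]};H^{-1}(\Omega)\bigr)+\norm{1-\ph(t)}_{L^1(\Omega)}
\]
is nondecreasing, right-continuous and bounded by $C(1+\norm q_{BV})$. It also controls much stronger norms.

\begin{proposition}\label{prop:time}
Let $\norm q_{BV}\le\Lambda$ and $\Omega'\Subset\Omega$. For all $s<t$ in $I$,
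\[
\norm{\ph(t)-\ph(s)}_{H^1(\Omega')\cap L^\infty(\Omega')}+\norm{u(t)-u(s)}_{H^1(\Omega')}
\le C(\Omega',\Lambda)\,(\nu(t)-\nu(s)).
\]
\end{proposition}
\begin{proof}
Let $J\subset I$ be an interval and $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. The function
\begin{equation}\label{eq:average}
\psi=\ph+\chi\one_J\bigl((\ph)_J-\ph\bigr)
\end{equation}
belongs to $\M$. Since $\chi$ is arbitrary, \eqref{eq:VI} gives $\int_J(\Delta\ph-F)(\ph-(\ph)_J)\dd t\ge0$
almost everywhere in $\Omega$. For $s,t\in J$ set
\[
z=\ph(t)-\ph(s),\qquad w=u(t)-u(s),\qquad G=F(t)-F(s).
\]
We regard these as functions of $x$ with values in the space $\mathcal H=L^2(J\times J)$ with normalized measure.
The inequality above then reads
\begin{equation}\label{eq:Kato}
\langle z,\Delta z\rangle_{\mathcal H}\ge\langle z,G\rangle_{\mathcal H}\quad\text{a.e.\ in }\Omega .
\end{equation}

Let $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$ be equal to $1$ on an open set $\Omega''\Supset\Omega'$.
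On $\supp\eta$, \eqref{eq:strong} gives $|G|\le C(|z|+|\nabla w|)$ and
\[
\Div\bigl(g(\ph(t))\CC e(w)\bigr)=\Div\Xi\quad\text{with }|\Xi|\le C|z| .
\]
Let $\norm\cdot$ be the norm of $L^2(\Omega;\mathcal H)$. We test the last equation with $\eta^6w$ and use Korn's
inequality, and we integrate \eqref{eq:Kato} against $\eta^6$. This gives
\[
\norm{\nabla(\eta^3w)}\le C\bigl(\norm{\eta^2w}+\norm{\eta^2z}\bigr),\qquad
\norm{\nabla(\eta^3z)}^2\le C\norm{\eta^2z}^2+C\norm{\eta^2z}\,\norm{\eta^3\nabla w} .
\]
Hence $X=\norm{\nabla(\eta^3z)}+\norm{\nabla(\eta^3w)}$ is at most $C(\norm{\eta^2z}+\norm{\eta^2w})$. For fixed
$s,t$, duality and H\"older's inequality yield
\[
\norm{\eta^2w}_{L^2}^2\le C\norm{\nabla(\eta^3w)}_{L^2}\norm w_{H^{-1}},\qquad
\norm{\eta^2z}_{L^2}\le\norm{\eta^3z}_{L^6}^{3/5}\norm z_{L^1}^{2/5}.
\]
Here $\norm w_{H^{-1}}+\norm z_{L^1}\le\osc_J\nu$. The inequalities of Sobolev and Young therefore give
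$X\le C\osc_J\nu$. By \eqref{eq:Kato}, the Laplacian of $(|z|_{\mathcal H}^2+\tau)^{1/2}$ is at least
$-|G|_{\mathcal H}$ for every $\tau>0$. Applying (E4) on $\Omega''$ and letting $\tau\to0$, we also get
$\sup_{\Omega'}|z|_{\mathcal H}\le C\osc_J\nu$.

Let $J_1,J_2$ be the two halves of $J$. Averaging $z$ and $w$ over $J_1\times J_2$ shows that the means of $(u,\ph)$
over $J_1$ and $J_2$ differ by at most $C\osc_J\nu$ in the norm of the proposition. Now fix $s<t$, let $h=(t-s)/n$,
and add these estimates along the consecutive intervals $(s,s+h),\dots,(t,t+h)$. The first and last means differ by
at most $2C(\nu(t+h)-\nu(s))$. Letting $n\to\infty$ gives the claim by right-continuity.
\end{proof}

\subsection{Second derivatives of the phase-field}
We can now prove the main result. Let $\nu^*(t)=\sup_{s\ne t}|\nu(s)-\nu(t)|/|s-t|$.

\begin{theorem}\label{thm:main}
Let $d\in\{2,3\}$, $\norm q_{BV}\le\Lambda$ and $\Omega'\Subset\Omega$. There is $C=C(\Omega',\Lambda)$ such that
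every KKT point of Problem~\ref{prob} satisfies
\begin{gather}
\Var\bigl(\ph;H^1(\Omega')\cap L^\infty(\Omega')\bigr)+\Var\bigl(u;H^1(\Omega')\bigr)\le C,\label{eq:BV}\\
\norm{D^2\ph(t)}_{L^\infty(\Omega')}\le C\log\bigl(2+T\nu^*(t)\bigr)\quad\text{for a.e.\ }t\in I,\label{eq:C11}\\
\bigl|\{t\in I:\norm{D^2\ph(t)}_{L^\infty(\Omega')}>\lambda\}\bigr|\le CTe^{-\lambda/C}
\quad\text{for all }\lambda>0.\label{eq:tail}
\end{gather}
\end{theorem}
\begin{proof}
Estimate \eqref{eq:BV} follows from Proposition~\ref{prop:time} and the bound on $\nu$. Let $B\Subset\Omega$ be a ball.
By \eqref{eq:strong}, $F(s)$ is bounded in $C^1(\overline B)$. By Proposition~\ref{prop:time},
$\norm{F(s)-F(t)}_{L^2(B)}\le C|\nu(s)-\nu(t)|$. For $d\le3$ we have the interpolation inequality
$\norm G_{L^\infty(B)}\le C\norm G_{C^1(\overline B)}^{3/5}\norm G_{L^2(B)}^{2/5}$. Hence
\[
\norm{F(s)-F(t)}_{L^\infty(B)}\le\omega(|s-t|),\qquad
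\omega(h)=C\min\bigl\{1,\ (\nu^*(t)+T^{-1})^{2/5}h^{2/5}\bigr\}.
\]
Here $\int_0^T\omega(h)h^{-1}\dd h\le C\log(2+T\nu^*(t))$. After rescaling $B$ and dividing $\ph$ by a constant,
Theorem~\ref{thm:membrane} applies at every continuity point of $\ph$. A finite covering of $\Omega'$ gives
\eqref{eq:C11}. The Hardy--Littlewood inequality for the measure $\mathrm d\nu$ gives
$|\{\nu^*>\lambda\}|\le C/\lambda$, and \eqref{eq:tail} follows.
\end{proof}

\begin{Remark}
The spatial class $C^{1,1}$ cannot be replaced by $C^2$. For $q=0$ the minimizer is constant in time and solves the
classical obstacle problem with obstacle $\ph_0$, whose second derivatives jump in general.
\end{Remark}

\section{Nonexistence in $H^1(I,H^2)$}
In this section $d=2$, $\ph_0\equiv1$, and $\overline\Omega\setminus\Gamma_D$ is regular in the sense of Gr\"oger
\cite{Gro}. By \cite[Theorem 1.1]{HMW} there is then $p\in(2,4]$ such that solutions of the elasticity equation satisfy
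\begin{equation}\label{eq:Meyers}
\norm u_{W^{1,p}(\Omega)}\le C\norm q_Q\quad\text{uniformly for }0\le\ph\le1 .
\end{equation}
We show that a time derivative and two space derivatives cannot be combined if the body is loaded, unloaded, and
then loaded in a different way.

\subsection{The load and the linearized problem}
For $q_i\in Q$ let $H_i$ be the function $H$ formed with the displacement of the undamaged body. It is smooth in
$\Omega$ and vanishes identically only if $q_i=0$. Fix any $q_1,q_2$ such that $H_1,H_2$ are linearly independent.
For example, take $q_1\ne0$, a point $x_0$ with $H_1(x_0)>0$, and $q_2\ne0$ whose strain vanishes at $x_0$, which is
three linear conditions.

Let $\theta_1,\theta_2\ge0$ be smooth on $[0,T]$ and not identically zero. We assume that $\theta_1(0)=0$ and that
$\theta_1$ is nondecreasing on $[0,\frac T3]$, nonincreasing on $[\frac T3,\frac{2T}3]$ and zero afterwards.
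We assume that $\theta_2$ is nondecreasing and vanishes on $[0,\frac{2T}3]$. Set
\[
q_*=\theta_1q_1+\theta_2q_2,\qquad R_*=\theta_1^2H_1+\theta_2^2H_2 .
\]
Write $\Lop=-\Delta+\eps^{-2}$ and $a(v,w)=\int_\Omega\nabla v\cdot\nabla w+\eps^{-2}vw\dd x$. Let $\mathcal C$ be
the closed convex cone of nonnegative functions in $L^2(I,H^1)$ that are nondecreasing in $t$. For
$R\in L^2(I,(H^1)^*)$ consider
\begin{equation}\label{eq:cone}
v\in\mathcal C,\qquad\int_Ia(v,\psi-v)-\langle R,\psi-v\rangle\dd t\ge0\quad\text{for all }\psi\in\mathcal C .
\end{equation}
Its solution is unique and depends Lipschitz continuously on $R$. For a KKT point with bounded load, $v=1-\ph$ solves
\eqref{eq:cone} with $R=\ph H$. Indeed $R\in L^\infty(I,L^{p/2})$ by \eqref{eq:Meyers}, and bounded functions are
dense in $\mathcal C$.

\begin{lemma}\label{lem:ident}
Let $v$ solve \eqref{eq:cone}. Suppose that $v\in H^1(I,H^2(B))$ and
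$R\in H^1(I,L^2(B))\cap L^\infty(I\times B)$ for all balls $B\Subset\Omega$. Then $l(t)=\int_t^T(\Lop v-R)\dd s$ satisfies
\[
l\ge0,\qquad l\,\dot v=0,\qquad\Lop\dot v=\dot R\,\one_{\{l=0\}}\qquad\text{a.e.\ in }I\times\Omega .
\]
\end{lemma}
\begin{proof}
On $B$, the function $-v$ is a membrane family with obstacle $0$ and bounded force $R-\eps^{-2}v$. So the first two
statements follow from Lemma~\ref{lem:mult}. Almost everywhere on $\{l=0\}$ we have $0=\ddot l=\dot R-\Lop\dot v$.
Almost everywhere on $\{\dot v=0\}$, which contains $\{l>0\}$, we have $\Lop\dot v=0$.
\end{proof}

\begin{lemma}\label{lem:linear}
The solution $v_*$ of \eqref{eq:cone} with $R=R_*$ does not satisfy
$\dot v_*\in L^2(I,H^1(\Omega))\cap L^2(I,H^2_\loc(\Omega))$.
\end{lemma}
\begin{proof}
Assume that it does. The choice $\psi=\one_{(s,T)}v_*$ gives $\int_0^sa(v_*,v_*)\le\int_0^s\langle R_*,v_*\rangle$.
Since $R_*(0)=0$, we get $v_*(0)=0$, and Lemma~\ref{lem:ident} applies. For any solution of \eqref{eq:cone},
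averaging over an interval $J$ as in \eqref{eq:average} with $\chi=1$ gives
\begin{equation}\label{eq:cov}
\int_J\int_Ja(z,z)\dd s\dd t\le\int_J\int_J\langle R(t)-R(s),z\rangle\dd s\dd t,\qquad z=v(t)-v(s).
\end{equation}
For $v_*$ and $J=(\frac T3,\frac{2T}3)$ the right side is nonpositive, so $\dot v_*=0$ on this interval.

At almost every other time, $\dot v_*(t)\ge0$ and $\Lop\dot v_*(t)\ge0$. By the strong maximum principle, either
$\dot v_*(t)\equiv0$ or $\dot v_*(t)>0$ in all of $\Omega$. Let $A$ be the set of times of the second kind. For almost
every $t\in A$ we have $l(t)\equiv0$, hence also $\dot l(t)\equiv0$, and $\Lop\dot v_*(t)=\dot R_*(t)$. It follows that
\[
\Lop v_*(t)=c_1(t)H_1+c_2(t)H_2,\qquad c_i(t)=\int_{A\cap(0,t)}(\theta_i^2)'\dd s,
\]
and, by linear independence, that $c_i=\theta_i^2$ almost everywhere on $A$.

Suppose that $c_1(T/3)>0$. Then $c_1\ne\theta_1^2$ on $(\frac{2T}3,T)$, so $A$ meets this interval in a null set and
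$c_2\equiv0$. For $t\in A\cap(0,\frac T3)$ the coefficient of $H_2$ in $l(t)$ is then $-\int_I\theta_2^2\ne0$, which
contradicts $l(t)\equiv0$. Hence $c_1\equiv0$. As $c_2\le\theta_2^2$, we obtain $l(0)\le-H_1\int_I\theta_1^2$, which
contradicts $l\ge0$.
\end{proof}

\subsection{The nonlinear problem}

\begin{theorem}\label{thm:no}
Under the assumptions of this section there is $\sigma_0>0$ with the following property. If $0<\sigma<\sigma_0$ and
$\norm{q/\sigma-q_*}_{W^{1,\infty}(I,Q)}<\sigma_0$, then every KKT point satisfies
\[
\ph\in W^{1,\infty}(I,H^1(\Omega)),\qquad D^2\ph\in L^\infty(I\times\Omega')\ \text{ for all }\Omega'\Subset\Omega,
\qquad\ph\notin H^1(I,H^2_\loc(\Omega)).
\]
For this open set of loads, the problem posed on $\M_0$ has no local minimizer and no KKT point.
\end{theorem}
\begin{proof}
Let $v=1-\ph$, $R=\ph H$, $z=v(t)-v(s)$ and $w=u(t)-u(s)$. In the plane $H^1$ embeds into every $L^r$ with
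$r<\infty$. So \eqref{eq:cont} and \eqref{eq:Meyers} give
\[
\norm w_{V_u}\le C\sigma\bigl(|t-s|+\norm z_{H^1}\bigr).
\]
Since $R(t)-R(s)=-zH(t)+\ph(s)(H(t)-H(s))$, we also have
\[
\langle R(t)-R(s),z\rangle\le C\sigma\norm w_{V_u}\norm z_{H^1}.
\]
For small $\sigma$, \eqref{eq:cov} shows that the mean of $\norm z_{H^1}^2$ over $J\times J$ is at most $C\sigma^4|J|^2$.
The last step in the proof of Proposition~\ref{prop:time} turns this into
\begin{equation}\label{eq:Lip}
\norm{\dot v}_{L^\infty(I,H^1)}\le C\sigma^2,\qquad\text{and then}\qquad\norm{\dot u}_{L^\infty(I,V_u)}\le C\sigma .
\end{equation}
Thus $\nu$ is Lipschitz, and \eqref{eq:C11} shows that $D^2\ph$ is bounded on $I\times\Omega'$.
Proposition~\ref{prop:strain} gives $|e(u)|\le C\sigma$ in $\Omega'$, and so
$\norm{\dot R}_{L^2(I\times\Omega')}\le C(\Omega')\sigma^2$.

Suppose that the third statement fails for arbitrarily small $\sigma_0$. Then there are $\sigma_n\to0$, loads with
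$q_n/\sigma_n\to q_*$, and KKT points with $v_n\in H^1(I,H^2_\loc)$. By Lemma~\ref{lem:ident},
$|\Lop\dot v_n|\le|\dot R_n|$. Together with \eqref{eq:Lip}, this bounds $\dot v_n/\sigma_n^2$ in
$L^2(I,H^1)\cap L^2(I,H^2_\loc)$.

The choice $\psi=0$ in \eqref{eq:cone} gives $\norm{v_n}_{L^2(I,H^1)}\le C\sigma_n^2$. By \eqref{eq:cont},
$u_n/\sigma_n$ converges in $L^2(I,V_u)$ to the displacement of the undamaged body under $q_*$. Hence
$R_n/\sigma_n^2\to R_*$ in $L^1(I\times\Omega)$. This sequence is bounded in $L^\infty(I,L^{p/2})$, so by interpolation
it converges in $L^2(I,(H^1)^*)$. As $\mathcal C$ is a cone, $v_n/\sigma_n^2\to v_*$ in $L^2(I,H^1)$. The bound on the
time derivatives passes to the limit and contradicts Lemma~\ref{lem:linear}. The last sentence of the theorem follows
from Proposition~\ref{prop:exist}.
\end{proof}

\section{Optimal control and quasi-static limit}
We return to the general setting of Section 3.

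\subsection{Upper level problem with complementarity}
We use the tracking functional of \cite{KLSW} with an additional cost for the variation of the control.
The complementarity condition is kept.

\begin{proposition}\label{prop:control}
Let $\ph_d\in L^2(\Omega)$, $q_r\in Q$, $\alpha\ge0$ and $\beta>0$. The functional
\[
\frac12\int_I\norm{\ph(t)-\ph_d}_{L^2(\Omega)}^2+\alpha\norm{q(t)-q_r}_Q^2\dd t+\beta\norm q_{BV}
\]
attains its minimum over all $(q,u,\ph)$ such that $(u,\ph)$ is a KKT point for the load $q$.
Theorems~\ref{thm:strong} and~\ref{thm:main} apply to every optimal state.
\end{proposition}
\begin{proof}
Take a minimizing sequence. By Helly's theorem we may assume that $q_n(t)\rightharpoonup q(t)$ in $Q$ for all $t$.
The choice $\psi=0$ in \eqref{eq:VI} bounds $\ph_n$ in $L^2(I,H^1)$. As in Proposition~\ref{prop:exist}, a subsequence
converges weakly in this space and almost everywhere. By \eqref{eq:cont} and dominated convergence, $u_n\to u$ in
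$L^2(I,V_u)$, and so $F_n\to F$ in $L^1$. Thus \eqref{eq:elast} and \eqref{eq:VI} pass to the limit, the latter by
weak lower semicontinuity of the Dirichlet integral. The cost is lower semicontinuous under these convergences.
\end{proof}

\subsection{Quasi-static limit}
The multiplier $l(t)$ is an integral over the future. So the condition $l\ge0$ expresses stability only on average
over later times. Discounting the future restores stability at each time.

Let $q\in C^1([0,T],Q)$. For $\psi\in H^1(\Omega)$ with $0\le\psi\le1$ set $\En(t,\psi)=\min_{u\in V_u}E(q(t),u,\psi)$.
Then $\partial_t\En(t,\psi)=-(\dot q(t),u)_Q$, where $u$ is the minimizer. This derivative is bounded, and by
\eqref{eq:cont} it is continuous in $(t,\psi)\in[0,T]\times L^1(\Omega)$. We call $\bar\psi$ \emph{stable} at time $t$
if $\En(t,\bar\psi)\le\En(t,\psi)$ for all $0\le\psi\le\bar\psi$.

\begin{theorem}\label{thm:limit}
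Let $q\in C^1([0,T],Q)$ and let $\ph_0$ be stable at time $0$. For each $\delta>0$ the functional
$\int_Ie^{-t/\delta}E(q,u,\ph)\dd t$ has a minimizer $(u_\delta,\ph_\delta)$ in $L^2(I,V_u)\times\M$. Every sequence
$\delta\to0$ has a subsequence such that $\ph_\delta(t)\to\ph(t)$ weakly in $H^1(\Omega)$ and in $C^1_\loc(\Omega)$ for
all but countably many $t$. With $\ph(0)=\ph_0$, the limit is a quasi-static evolution: it is nonincreasing, and for
every $t\in[0,T)$ the state $\ph(t)$ is stable and
\begin{equation}\label{eq:balance}
\En(t,\ph(t))=\En(0,\ph_0)+\int_0^t\partial_t\En(s,\ph(s))\dd s .
\end{equation}
The limit and its displacement satisfy \eqref{eq:strong} and \eqref{eq:BV}.
\end{theorem}
\begin{proof}
The new time $\int_0^te^{-s/\delta}\dd s$ turns the weighted problem into Problem~\ref{prob}, with another final time
and the same $\norm q_{BV}$. Hence minimizers exist and satisfy \eqref{eq:strong} and \eqref{eq:BV} uniformly in $\delta$.

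\emph{Upper energy estimate.} Let $\chi\in C^1([0,T])$ be nonincreasing with $\chi(T)=0$, and let $\zeta=e^{t/\delta}\chi$.
For small $h>0$ define a competitor by $\psi(t+h\zeta(t))=\ph_\delta(t)$ and $\psi=\ph_0$ on $(0,h\zeta(0))$. Changing
variables and differentiating its weighted energy at $h=0$ gives
\[
\chi(0)\,\En(0,\ph_0)+\int_I\dot\chi\,\En(t,\ph_\delta(t))+\chi\,\partial_t\En(t,\ph_\delta(t))\dd t\ge0 .
\]
We integrate the last term by parts. Since $\dot\chi\le0$ is arbitrary, $\ph_\delta$ satisfies the inequality
``$\le$'' in \eqref{eq:balance} for almost every $t$. By right-continuity and lower semicontinuity it does so for every $t$.
In particular $\ph_\delta(t)$ is uniformly bounded in $H^1(\Omega)$.

Helly's theorem now gives a subsequence and a right-continuous nonincreasing limit $\ph$, with convergence outside a
countable set $N$ that contains the discontinuities of $\ph$. The bounds \eqref{eq:strong} and \eqref{eq:BV} and the
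inequality ``$\le$'' pass to the limit, first for times outside $N$ and then for all times.

\emph{Stability.} We use the truncation of Thomas and Mielke \cite{TM}. Let $t_n\to t$, let
$\psi_n\rightharpoonup\ph(t)$ in $H^1$ with $0\le\psi_n\le1$, and let $0\le\psi\le\ph(t)$. For $\tau>0$ put
$\psi^\tau=(\psi-\tau)^+$. Then
\begin{equation}\label{eq:recovery}
\En(t,\ph(t))-\En(t,\psi^\tau)\le\liminf_n\bigl[\En(t_n,\psi_n)-\En(t_n,\min\{\psi_n,\psi^\tau\})\bigr].
\end{equation}
Indeed, all terms without gradients of the phase-field converge. The gradient terms in the bracket equal
$\frac{G_c\eps}2\int_{U_n}|\nabla\psi_n|^2-|\nabla\psi^\tau|^2$ with $U_n=\{\psi_n\ge\psi^\tau\}$. Here
$|\Omega\setminus U_n|\to0$, so that $\one_{U_n}\nabla\psi_n\rightharpoonup\nabla\ph(t)$.

For $t\in I\setminus N$, compare $\ph_\delta$ with the function that equals $\ph_\delta$ before $t$ and
$\min\{\ph_\delta,\psi^\tau\}$ after $t$. This gives
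\[
\int_t^Te^{-s/\delta}\bigl[\En(s,\ph_\delta(s))-\En(s,\min\{\ph_\delta(s),\psi^\tau\})\bigr]\dd s\le0 .
\]
The bracket is uniformly bounded, and the relative weight of $(t+\sqrt\delta,T)$ tends to zero. So the bracket is at most
$o(1)$ at some $t_\delta\in(t,t+\sqrt\delta)$. By monotonicity $\ph_\delta(t_\delta)\rightharpoonup\ph(t)$.
Now \eqref{eq:recovery} and $\tau\to0$ show that $\ph(t)$ is stable. For $t\in N$ apply \eqref{eq:recovery} to
$\psi_n=\ph(t_n)$, where $t_n\downarrow t$ and $t_n\notin N$.

\emph{Lower energy estimate.} For a partition $0=t_0<\dots<t_n=t$, stability gives
\[
\En(t_i,\ph(t_i))-\En(t_{i-1},\ph(t_{i-1}))\ge\int_{t_{i-1}}^{t_i}\partial_t\En(s,\ph(t_i))\dd s .
\]
We sum over $i$ and refine the partition. Right-continuity and dominated convergence yield the inequality ``$\ge$'' in
\eqref{eq:balance}.
\end{proof}

\section{Conclusions}
The space-time phase-field fracture problem is solvable in the energy space in two and three dimensions. For loads of
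bounded variation, all its KKT points are strong solutions in the interior, with finite length in time and
$C^{1,1}$ phase-fields at almost every time. The mixed regularity $H^1(I,H^2)$ fails in the plane for an open set of loads.
The estimates \eqref{eq:strong} and \eqref{eq:BV} do not depend on the parametrization of time, and they carry over to the
quasi-static evolutions obtained by discounting.

The general regularity estimates are interior and depend on $\kappa$ and $\eps$. We do not know whether the logarithm in
\eqref{eq:C11}, or in the bound for $N$ membranes, can be removed. Optimality conditions for the control problem of
Proposition~\ref{prop:control} were not considered here.

\end{document}
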